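\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal two-local quantum controls\\ that do not solve the brachistochrone equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthesising a quantum gate from one- and two-qubit interactions at least Hilbert--Schmidt energy is a sub-Riemannian geodesic problem on $SU(2^n)$. It is usually approached through its Lagrange multiplier rule, the quantum brachistochrone equation, or by imposing a penalty $q$ on the forbidden interactions and letting $q\to\infty$. We show that the brachistochrone equation is not a necessary condition for optimality in this problem. For all-to-all interactions on $n\ge22$ qubits, and for nearest-neighbour interactions on a class of graphs including square grids of side at least $19$, we give explicit gates whose unique optimal control is strictly abnormal. For these gates, the penalised energy converges at the exact rate $q^{-1/3}$ and the penalised multipliers diverge like $q^{1/3}$. The strong Legendre condition, on which the standard minimality theorems for abnormal curves rest, never holds in these geometries. We instead construct a many-body conserved quantity whose second variation is coercive, in a negative Sobolev norm, on the controls that flip one distinguished qubit.
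\end{abstract}

\section{Introduction}

Suppose that a smooth function $f$ is to be minimised subject to $c(x)=0$, and that we minimise $f+q|c|^2$ instead. A minimiser $x_q$ of the penalised function satisfies the Lagrange multiplier rule with multiplier $2qc(x_q)$. If these multipliers remain bounded as $q\to\infty$, the rule passes to the limit. They need not remain bounded. For the problem
\begin{equation}\label{eq:toy}
\min\; x\qquad\text{subject to}\quad x^2=0,
\end{equation}
the penalised value is in error by a multiple of $q^{-1/3}$, the multiplier grows like $q^{1/3}$, and the solution has no multiplier at all. In this paper we show that the same degeneracy, with the same exponents, occurs in the standard geometric model of quantum computation.

In that model \cite{NDGD,DN}, a gate $G\in SU(2^n)$ is synthesised by solving
\begin{align}\label{eq:hard}
\begin{split}
&\min_u\ \int_0^T|u(t)|^2\,dt\\
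\text{subject to}\quad&\dot U=-iu(t)U,\quad U(0)=I,\quad U(T)=G,\quad u(t)\in\fd,
\end{split}
\end{align}
where $\fd$ is the space of two-local Hamiltonians. Equivalently, one minimises the duration subject to a bound on $|u|$. The multiplier rule for \eqref{eq:hard} is the \emph{quantum brachistochrone equation} of Carlini et al.\ \cite{CHKO}. Wang et al.\ \cite{Wang} derive it as the limit of the geodesic equations of Nielsen's penalty metrics, assuming that the penalised multipliers converge, and base a numerical method on this limit.

Lawrence, Wodecki, Aspman and Mare\v{c}ek \cite{LWAM} recently proved, with no such assumption, that the penalised optimal controls subconverge in $L^2$ to solutions of \eqref{eq:hard}. Their theorem leaves open whether the multipliers converge as well, and whether the limit solves the brachistochrone equation. Minimisers without a multiplier, called \emph{strictly abnormal}, have been known in sub-Riemannian geometry since Montgomery \cite{Mont}. However, the mechanism behind the classical examples is excluded in \eqref{eq:hard} by an identity between Pauli matrices (Remark \ref{rem:legendre}).

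We answer both questions in the negative (Theorem \ref{thm:main}). To describe one example, let $n\ge22$ be even and allow all pairs of qubits to interact. Single out a qubit $0$, divide the others into one triple and a number of pairs, and put
\begin{equation}\label{eq:example}
H=Z_0\sum_{a\ne0}Z_a+7\sum_{\{a,a'\}}(X_aX_{a'}+Y_aY_{a'}),\qquad
\gamma(t)=e^{-it\mu X_0}e^{-itH},
\end{equation}
where the second sum runs over pairs of distinct qubits in the same block. For every $\mu\ne0$ and all small $T$, the curve $\gamma$ is the only solution of \eqref{eq:hard} with $G=\gamma(T)$, and it does not satisfy the brachistochrone equation.

The reason is as follows. The control of $\gamma$ spends energy on rotating qubit $0$. To first order, some of this rotation could be obtained for free by modulating the couplings of that qubit, so no multiplier exists. But every such modulation changes a certain conserved quantity of $H$ at second order, always in the same direction. Since the target gate fixes that quantity, it plays the role of the constraint $x^2=0$ in \eqref{eq:toy}.

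\section{Technical overview}

\subsection{Setup}

The qubits are the $n$ vertices of a connected graph $\Gamma$, and $X_a,Y_a,Z_a$ are the Pauli matrices of qubit $a$. On any set of qubits, $\tau$ denotes the normalised trace, and
\[
\ip{A}{A'}=\tau(A^\dagger A'),\qquad |A|^2=\ip AA .
\]
Let $\fg$ be the space of traceless Hermitian matrices. Let $\fd\subset\fg$ be spanned by the Pauli strings supported on a vertex or an edge of $\Gamma$. We write $P$ and $P^\perp$ for the orthogonal projections of $\fg$ onto $\fd$ and $\fd^\perp$. Both commute with conjugation by single-qubit unitaries.

Let $m_\infty$ be the value of \eqref{eq:hard}. For $q\ge1$, the soft-constrained problem has the same dynamics and endpoints, allows any $u\in L^2([0,T],\fg)$, and has value
\begin{equation}\label{eq:soft}
m_q=\min_u\int_0^T\bigl(|Pu|^2+q|P^\perp u|^2\bigr)\,dt\ \le\ m_\infty .
\end{equation}
Its minimisers are Riemannian geodesics. We denote the control of any one of them by $u_q$.

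The $L^1$ and $L^2$ norms in time are written $\norm\cdot_1$ and $\norm\cdot_2$. The letters $c$ and $C$ in inequalities denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\subsection{Summary of results}

\begin{itemize}
\item We give a condition on a Hamiltonian $H\in\fd$ commuting with $Z_0$ under which short arcs of $e^{-it\mu X_0}e^{-itH}$ are unique minimisers. Under a non-resonance condition they are strictly abnormal for every $\mu\ne0$ (Theorem \ref{thm:criterion}).
\item We verify both conditions for explicit Hamiltonians when $\Gamma$ is complete with $n\ge22$, and when $\Gamma$ has a vertex of degree at least three from which long, separated paths emanate (Theorem \ref{thm:main}).
\item For the resulting gates,
\[
m_\infty-m_q\asymp q^{-1/3},\qquad \int_0^T|P^\perp u_q|^2\,dt\asymp q^{-4/3}.
\]
Bounded multipliers would make the second quantity $O(q^{-2})$. The general estimate of \cite{LWAM} is $o(q^{-1})$.
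\end{itemize}

\subsection{Normal and abnormal minimisers}

A trajectory $U$ with control $u(t)\in\fd$ is \emph{normal} if
\begin{equation}\label{eq:normal}
u(t)=P\bigl(U(t)\Lambda U(t)^\dagger\bigr)\qquad\text{for some }\Lambda\in\fg .
\end{equation}
In terms of the multiplier $F=P^\perp(U\Lambda U^\dagger)$, this is the brachistochrone equation \cite[Eq.~(3)]{Wang},
\begin{equation}\label{eq:qbe}
\dot u+\dot F=-i[u,F],\qquad u(t)\in\fd,\quad F(t)\in\fd^\perp .
\end{equation}
For a penalised geodesic, the counterpart of $F$ is $qP^\perp u_q$. The maximum principle allows one other possibility for a minimiser: it may be \emph{abnormal}, meaning that $P(U\Lambda U^\dagger)\equiv0$ for some $\Lambda\neq0$. A minimiser which is not normal is called \emph{strictly abnormal}.

\subsection{Related work}

Penalty metrics on $SU(2^n)$ were introduced in \cite{NDGD,DN}, and the limit $q\to\infty$ is studied in \cite{Shizume,Wang,LWAM}. Wakamura and Koike \cite{WK} derive necessary conditions for singular quantum controls to be optimal. There are no strictly abnormal minimisers in step at most two \cite[Chapter 12]{ABB}, which covers complete graphs with $n\le3$. We know of no earlier strictly abnormal minimiser for any of the distributions $\fd$.

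After Montgomery's example \cite{Mont}, Liu and Sussmann \cite{LS} and Agrachev and Sarychev \cite{AS} proved that short arcs of regular abnormal curves of rank-two distributions are minimising. Gol\'e and Karidi \cite{GK} gave a strictly abnormal example in a Carnot group. Boarotto \cite{Boarotto} has recently proved minimality in every rank under the strong Legendre condition. For curves along which this condition degenerates at a point, see \cite{Chitour}.

Our proof follows the general plan of these works, in which one component of the endpoint map is used to exclude competitors. Higher-order Legendre--Clebsch conditions are classical \cite{Krener}. The idea of measuring a quadratic obstruction in a negative Sobolev norm, and of controlling the remainder by interpolation, comes from Beauchard and Marbach's work on scalar-input controllability \cite{BM}. The new ingredients are the construction of suitable conserved quantities and an estimate of the third variation that allows most control directions to remain unconstrained.

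\begin{remark}\label{rem:legendre}
If $S$ is a Pauli string and $u\in\fd$, then $[S,[S,u]]=2u-2SuS\in\fd$. Hence, for every $\Lambda\in\fd^\perp$, the Legendre form $w\mapsto\ip{\Lambda}{[w,[w,u]]}$ on $\fd$ has trace zero. It vanishes whenever it is semidefinite. The strong Legendre condition therefore fails at every point of every abnormal curve of $\fd$.
\end{remark}

\section{Minimality results}\label{sec:criterion}

\subsection{Certificates}

Fix a qubit $0$. Let $\cB$ be the complex span of the Pauli matrices of its neighbours, let $\Pi$ be the orthogonal projection onto $\cB$, and put $\cB^+=\C I\oplus\cB$. Throughout this section,
\begin{equation}\label{eq:H}
H=Z_0\otimes B+I\otimes h\in\fd,\qquad 0\ne B\in\cB,
\end{equation}
and $A^t=e^{itH}Ae^{-itH}$. An element of $\fd$ is \emph{neutral} if it commutes with $Z_0$. With $\sigma=|0\rangle\langle1|$ acting on qubit $0$, every $v\in\fd$ can be written uniquely as
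\begin{equation}\label{eq:split}
v=\nu+\sigma\otimes b+\sigma^\dagger\otimes b^\dagger,\qquad \nu\text{ neutral},\quad b\in\cB^+ .
\end{equation}

Let $p=|0\rangle\langle0|\otimes p_++|1\rangle\langle1|\otimes p_-$ be Hermitian and commute with $H$. For operators $b$ on the qubits other than $0$, define
\[
\cL b=(h+B)b-b(h-B),\qquad \cP b=p_+b-bp_- .
\]
Then $[H,\sigma\otimes b]=\sigma\otimes\cL b$ and $[p,\sigma\otimes b]=\sigma\otimes\cP b$. The maps $\cL$ and $\cP$ are self-adjoint and commute, and $\cL I=2B$. We set
\[
M_l=\Pi\,\cP\cL^l|_{\cB},\qquad l\ge0 .
\]

\begin{definition}
The operator $p$ is a \emph{certificate of order $j\ge1$} for $H$ if the following hold.
\begin{enumerate}
\item[(C1)] For all neutral $\nu_1,\nu_2,\nu_3$ and all real $r,s,t$,
\[
\tau(p\nu_1)=\tau\bigl(p[\nu_1^r,\nu_2^s]\bigr)=\tau\bigl(p[\nu_1^r,[\nu_2^s,\nu_3^t]]\bigr)=0 .
\]
\item[(C2)] $\cP I\perp\cB^+$, $M_l=0$ for $l<2j-1$, and $M_{2j-1}$ is positive definite.
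\item[(C3)] Let $\nu$ be neutral and $b,b'\in\cB^+$. If $A$ is the product, in any order, of $\nu^r$, $(\sigma\otimes b)^t$ and $(\sigma^\dagger\otimes b'^\dagger)^s$, then the entire function $\tau(pA)$ of $(r,s,t)$ is divisible by $(t-s)^j$.
\end{enumerate}
We call $H$ \emph{non-resonant} if $I\perp\ker\cL$, that is, if the exponential sum $e^{it\cL}I$ has no constant term.
\end{definition}

For the rest of this section, $p$ is a certificate of order $j$.

\subsection{The second and third variations}

Functions of time are extended by zero to $\R$. We put
\[
\hat f(z)=\int e^{izt}f(t)\,dt,\qquad
\norm f_{-l}^2=\frac1{2\pi}\int_\R(1+\omega^2)^{-l}|\hat f(\omega)|^2\,d\omega .
\]
On a fixed interval, $|\int fg\,dt|\le C\norm f_{-l}\norm g_{H^l}$. H\"older's inequality gives
\begin{equation}\label{eq:interp}
\norm f_{-l}\,\norm f_{-(j-l)}\le\norm f_2\,\norm f_{-j},\qquad 0\le l\le j .
\end{equation}
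For a compactly supported $L^2$ function $b$ with values in $\cB^+$, define
\[
\cE b=\int e^{it\cL}b(t)\,dt,\qquad
Q(b)=-\frac12\operatorname{Im}\iint_{s<t}\ip{b(s)}{\cP e^{i(t-s)\cL}b(t)}\,ds\,dt .
\]
These will be components of the first and second variations of the endpoint map. Rotating qubit $0$ and then rotating it back does not change the endpoint. In the next lemma, this freedom is removed by requiring the scalar part of $b$ to be constant.

\begin{lemma}[Coercivity]\label{lem:coercive}
There are $T_0\in(0,1]$ and $C$ such that
\[
\norm b_{-j}^2\le C\bigl(|Q(b)|+|\cE b|^2\bigr)
\]
for every function $b=\kappa I+b_1$ on $[0,T_0]$ with $\kappa\in\C$ and $b_1\in L^2([0,T_0],\cB)$.
\end{lemma}

\begin{proof}
Suppose first that $\cE b=0$. Until $T_0$ is chosen, all constants are independent of $T_0\le1$. The function $x(t)=\int_0^te^{-i(t-s)\cL}b(s)\,ds$ is supported in $[0,T_0]$ and solves $\dot x=-i\cL x+b$. Thus $w=-i\hat x$ is entire and $(z-\cL)w(z)=\hat b(z)$. Since $Q(b)=-\frac12\operatorname{Im}\int\ip x{\cP b}\,dt$, Plancherel's theorem gives
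\[
Q(b)=\frac1{4\pi}\int_\R\Psi(\omega)\,d\omega,\qquad \Psi(z)=\ip{\hat b(\bar z)}{\cP w(z)} .
\]
The function $\Psi$ is entire, and real on $\R$.

Put
\[
\xi(z)=\frac\kappa z\int_0^{T_0}e^{izt}\,dt,\qquad a(z)=\hat b_1(z)+2\xi(z)B\in\cB .
\]
Then $\hat b=a+(z-\cL)\xi I$, so $w=\xi I+(z-\cL)^{-1}a$ for $|z|>\norm\cL$. Because $\cP I\perp\cB^+$, the terms containing $\xi I$ drop out of $\Psi$, and
\begin{equation}\label{eq:Psi}
\Psi(z)=\ip{a(\bar z)}{\cP(z-\cL)^{-1}a(z)}=\sum_{l\ge2j-1}z^{-l-1}\ip{a(\bar z)}{M_la(z)} .
\end{equation}
Next let $y=\Pi\cP\cL^jx$, which is supported in $[0,T_0]$. Since $\Pi\cP\cL^jI=2M_{j-1}B=0$,
\[
\hat y(z)=i\sum_{l\ge0}z^{-l-1}M_{j+l}\,a(z)=iz^{-j}\bigl(M_{2j-1}+O(|z|^{-1})\bigr)a(z).
\]
As $M_{2j-1}$ is positive definite, there is a radius $\varrho>\norm\cL$, depending only on $H$ and $p$, such that
\begin{equation}\label{eq:high}
|a(z)|\asymp|z|^j|\hat y(z)|\quad(|z|\ge\varrho),\qquad
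\Psi(\omega)\ge c|\hat y(\omega)|^2\quad(\omega\in\R,\ |\omega|\ge\varrho).
\end{equation}
On the disc $|z|\le\varrho$, the Cauchy--Schwarz inequality gives $|\hat y|^2\le CT_0\norm y_2^2$. By \eqref{eq:Psi} and \eqref{eq:high}, $|\Psi|\le CT_0\norm y_2^2$ on the boundary circle, and hence on the disc by the maximum principle. Therefore
\[
Q(b)\ge(c-CT_0)\norm y_2^2 .
\]
We now fix $T_0$ so that the coefficient is positive.

The residue of $a$ at its only possible pole, $z=0$, is $2\kappa T_0B$. Integrating over the circle gives $|\kappa|\le C\norm y_2$. It follows that the entire function $\hat b_1=a-2\xi B$ is bounded by $C\norm y_2$ on the circle, and so on the disc. For real $|\omega|\ge\varrho$, it is bounded by $C|\omega|^j|\hat y(\omega)|+C|\kappa|$. Hence $\norm b_{-j}^2\le C\norm y_2^2\le CQ(b)$.

Now let $\cE b$ be arbitrary. Since $\cE$ has finite rank, we can write $b=b^\circ+e$, with both terms of the form allowed in the statement, $\cE b^\circ=0$ and $\norm e_2\le C|\cE b|$. By (C2) and $\cL I=2B$, the forms $\ip\cdot{\cP\cL^l\,\cdot}$ vanish on all of $\cB^+$ for $l<2j-1$. The kernel of $Q$, extended by zero to $s\ge t$, is therefore bounded in $H^j$ in each variable, uniformly in the other. Thus
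\[
c\norm{b^\circ}_{-j}^2\le Q(b^\circ)\le|Q(b)|+C\norm e_2\bigl(\norm{b^\circ}_{-j}+\norm e_2\bigr),
\]
and the lemma follows from Young's inequality.
\end{proof}

The form $Q$ says nothing about neutral variations. In the cubic terms, we must therefore allow a neutral control to act at an arbitrary time $r$, where it makes the kernel discontinuous.

\begin{lemma}\label{lem:cubic}
Suppose that, on each of the six regions of $[0,T_0]^3$ determined by the order of $r,s,t$, the function $K(r,s,t)$ agrees with an entire function divisible by $(t-s)^j$. Then, uniformly in $r$,
\[
\Bigl|\iint K(r,s,t)f(t)g(s)\,ds\,dt\Bigr|\le C\sum_{l=0}^j\norm f_{-(j-l)}\norm g_{-l} .
\]
\end{lemma}

\begin{proof}
Fix $r$. For $t\ne r$ and $l<j$, let $k_l(t)$ be the jump of $\partial_s^lK$ at $s=r$. On either side of $t=r$, this function is analytic and divisible by $(t-r)^{j-l}$. It is therefore bounded in $H^{j-l}$, uniformly in $r$. Write
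\[
K(r,s,t)=\sum_{l<j}k_l(t)\frac{(s-r)_+^l}{l!}+K_0(r,s,t),
\]
where $(s-r)_+^0$ is the indicator of $s>r$. The function $(s-r)_+^l$ is bounded in $H^l$, so the sum contributes the terms with $l<j$. The $s$-derivatives of $K_0$ of order less than $j$ are continuous at $s=r$ by construction, and at $s=t$ by divisibility. Hence $K_0$ is bounded in $H^j$ as a function of $s$, and contributes at most $C\norm f_2\norm g_{-j}$.
\end{proof}

\subsection{Minimality and penalisation}

For $v\in L^2([0,T],\fg)$, let $V$ solve $\dot V=-i(H+v)V$ with $V(0)=I$, and put
\[
E(v)=e^{iTH}V(T),\qquad \tilde v(t)=v(t)^t,\qquad \ell(v)=\int_0^T\ip{X_0}{v(t)}\,dt .
\]
Thus $E(v)$ is the time-ordered exponential of $-i\tilde v$. It is unchanged if $v$ is extended by zero to a longer interval. Duhamel's formula and unitarity give, for all $v$ and $w$,
\begin{equation}\label{eq:duhamel}
|E(v+w)-E(v)|\le\norm w_1,\qquad \Bigl|E(v)-I+i\int\tilde v\,dt\Bigr|\le C\norm v_1^2 .
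\end{equation}
The main estimate says that the linear functional $\ell$ is of second order on horizontal variations that preserve the endpoint.

\begin{proposition}\label{prop:key}
There is $C$ such that, for all $T\le T_0$ and $v\in L^2([0,T],\fd)$,
\[
|\ell(v)|\le C\bigl(\norm v_1\norm v_2+|E(v)-I|^{1/2}\bigr).
\]
\end{proposition}

\begin{proof}
Extending by zero, we take $T=T_0$. Put $\rho=\norm v_1\norm v_2\ge\norm v_1^2$ and $\delta=|E(v)-I|\le2$. Since $|\ell(v)|\le\norm v_1$, we may assume that $\norm v_1$ is smaller than any fixed constant.

We first straighten the motion of qubit $0$. Let $v_0$ be the component of $v$ in the span of $X_0,Y_0,Z_0$. Solve $\dot k=-iv_0k$ with $k(0)=I$, and write $k(T_0)=e^{-iT_0\theta}$ using the principal logarithm. Then $T_0\theta=\int v_0\,dt+O(\norm v_1^2)$. The single-qubit unitary $m(t)=e^{-it\theta}k(t)^\dagger$ equals $I$ at both ends, and $mV$ has control $H+v'$, where
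\[
v'=\theta+m(H+v-v_0)m^\dagger-H\in\fd .
\]
We have $E(v')=E(v)$, $|v'(t)|\le|v(t)|+C\norm v_1$ and $\ell(v')=\ell(v)+O(\rho)$. The component of $v'$ on qubit $0$ alone is $\theta$. So we may assume that $v_0$ is constant. The function $b$ in \eqref{eq:split} is then of the form required by Lemma \ref{lem:coercive}.

The Magnus expansion \cite{Magnus}, which converges for small $\norm v_1$, reads
\[
i\log E(v)=\Omega_1+\Omega_2+\Omega_3+O(\norm v_1^4),\qquad
\Omega_1=\int\tilde v\,dt,\quad \Omega_2=-\frac i2\iint_{s<t}[\tilde v(t),\tilde v(s)]\,ds\,dt .
\]
Here $\Omega_3$ is a linear combination of time-ordered integrals of double commutators of $\tilde v$. Multiply by $p$, take the trace and insert \eqref{eq:split}. As $p$ and $H$ commute with $Z_0$, only terms with equally many factors $\sigma$ and $\sigma^\dagger$ survive. In the first three orders, the terms with no such factor vanish by (C1). In particular $\tau(p\Omega_1)=0$.

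For $A=\sigma\otimes\beta+\sigma^\dagger\otimes\beta^\dagger$, and $A'$ formed likewise from $\beta'$, we have
\[
\tau(p[A,A'])=\tau([p,A]A')=i\operatorname{Im}\ip{\beta'}{\cP\beta}.
\]
Hence $\tau(p\Omega_2)=-Q(b)$. The term $\tau(p\Omega_3)$ is a finite sum of integrals of a component of $\nu(r)$, a component of $b(t)$ and a conjugated component of $b(s)$. By (C3), their kernels satisfy the hypothesis of Lemma \ref{lem:cubic}. That lemma and \eqref{eq:interp} give
\[
|\tau(p\Omega_3)|\le C\norm\nu_1\norm b_2\norm b_{-j}\le C\rho\norm b_{-j} .
\]
Since $|\log E(v)|\le C\delta$, we obtain $|Q(b)|\le C(\delta+\rho\norm b_{-j}+\rho^2)$. Moreover $\cE b$ is the coefficient of $\sigma$ in $\Omega_1$, so $|\cE b|\le C(\delta+\rho)$ by \eqref{eq:duhamel}. Lemma \ref{lem:coercive} now yields
\[
\norm b_{-j}^2\le C\bigl(\delta+\rho\norm b_{-j}+\rho^2\bigr),
\]
and hence $\norm b_{-j}\le C(\rho+\delta^{1/2})$. Finally, $|\ell(v)|=|\operatorname{Re}\int\tau(b)\,dt|\le C\norm b_{-j}$.
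\end{proof}

\begin{theorem}\label{thm:criterion}
Suppose that $H$ is of the form \eqref{eq:H}, is non-resonant and has a certificate. There is $c_H>0$ with the following property. Let $\mu\ne0$ be real, let $0<T\le c_H/(1+\mu^2)$, and put $\gamma(t)=e^{-it\mu X_0}e^{-itH}$ and $G=\gamma(T)$. Then:
\begin{enumerate}
\item[\textup{(i)}] The control $u_\gamma$ of $\gamma$ is the unique solution of \eqref{eq:hard}.
\item[\textup{(ii)}] The curve $\gamma$ is not normal on any interval. Any trajectory from $I$ to $G$ on $[0,T]$ satisfying \eqref{eq:normal} has energy at least $m_\infty+c(1+|\Lambda|)^{-2}$.
\item[\textup{(iii)}] As $q\to\infty$, for any choice of penalised minimisers,
\[
m_\infty-m_q\asymp q^{-1/3},\qquad \norm{qP^\perp u_q}_2\asymp q^{1/3},\qquad \norm{u_q-u_\gamma}_2\le Cq^{-1/6}.
\]
\end{enumerate}
The constants in \textup{(ii)} and \textup{(iii)} may depend on $\Gamma$, $H$, $\mu$ and $T$.
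\end{theorem}

\begin{proof}
We use the interaction picture, as in \cite{LWAM}. Every trajectory can be written as $U=e^{-it\mu X_0}V$, where $V$ has control $H+v$. The control of $U$ is then
\[
u=e^{-it\mu X_0}(H+\mu X_0+v)e^{it\mu X_0}.
\]
It is horizontal exactly when $v$ is, and $U(T)=G$ exactly when $E(v)=I$. For horizontal $v$, the energy of $U$ exceeds that of $\gamma$ by
\[
J(v)=\norm v_2^2+2\int\ip Hv\,dt+2\mu\ell(v).
\]

(i) Put $\delta=|E(v)-I|$. Since $\ip Hv=\ip H{\tilde v}$, \eqref{eq:duhamel} gives $|\int\ip Hv\,dt|\le C(\delta+\norm v_1^2)$. By Proposition \ref{prop:key} and $\norm v_1\le\sqrt T\norm v_2$,
\[
J(v)\ge\bigl(1-C(1+|\mu|)\sqrt T\bigr)\norm v_2^2-C(1+|\mu|)\,\delta^{1/2},
\]
with $C$ independent of $\mu$ and $T\le T_0$. For small $c_H$ we conclude that
\begin{equation}\label{eq:growth}
J(v)\ge\tfrac12\norm v_2^2-C|E(v)-I|^{1/2}\qquad\text{for all }v\in L^2([0,T],\fd).
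\end{equation}
Taking $E(v)=I$ proves (i).

(ii) In the present variables, \eqref{eq:normal} becomes
\begin{equation}\label{eq:normalV}
P(V\Lambda V^\dagger)=H+\mu X_0+v .
\end{equation}
For $v=0$, pairing with $X_0$ gives $\ip\Lambda{X_0^t}=\mu$. But $X_0^t$ is the sum of $\sigma\otimes e^{it\cL}I$ and its adjoint. By non-resonance, $\ip\Lambda{X_0^t}$ is an exponential sum without constant term, so it cannot equal $\mu$ on an interval.

The same argument shows that $\ell$ is not of the form $v\mapsto\ip\Lambda{\int\tilde v\,dt}$ on $L^2([0,T],\fd)$. Hence there is a horizontal $v_*$ with
\begin{equation}\label{eq:vstar}
\int\tilde v_*\,dt=0,\qquad \mu\ell(v_*)=-1 .
\end{equation}
In particular $\int\ip H{v_*}\,dt=0$. If $v$ satisfies \eqref{eq:normalV}, pairing with $v_*$ and integrating gives
\[
-1+\int\ip v{v_*}\,dt=\Bigl\langle\Lambda,\int(V^\dagger v_*V-\tilde v_*)\,dt\Bigr\rangle .
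\]
Since $|V(t)-e^{-itH}|\le\norm v_1$, it follows that $1\le C(1+|\Lambda|)\norm v_2$. Now apply \eqref{eq:growth}.

(iii) Let $u_q$ correspond to $v+w$, with $v(t)\in\fd$ and $w(t)\in\fd^\perp$. Then $m_q-m_\infty=J(v)+q\norm w_2^2$, and $|E(v)-I|\le\norm w_2$ by \eqref{eq:duhamel}. Thus \eqref{eq:growth} gives
\begin{equation}\label{eq:three}
(m_\infty-m_q)+\tfrac12\norm v_2^2+q\norm w_2^2\le C\norm w_2^{1/2}.
\end{equation}
All three terms on the left are non-negative. Hence $\norm w_2\le Cq^{-2/3}$, and then each term is at most $Cq^{-1/3}$. This proves the upper bounds.

For the lower bounds, let $V_\varepsilon$ have control $H+\varepsilon v_*$. By \eqref{eq:duhamel} and \eqref{eq:vstar}, for small $\varepsilon$ we have $E(\varepsilon v_*)=e^{-iA}$ with $A\in\fg$ and $|A|\le C\varepsilon^2$. The curve $V_\varepsilon(t)e^{itA/T}$ ends at $e^{-iTH}$, and its control differs from that of $V_\varepsilon$ by $O(\varepsilon^2)$. Using it as a competitor,
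\[
m_q\le m_\infty-2\varepsilon+C\varepsilon^2+Cq\varepsilon^4 .
\]
Taking $\varepsilon$ to be a small multiple of $q^{-1/3}$ gives $m_\infty-m_q\ge cq^{-1/3}$. Then \eqref{eq:three} gives $\norm w_2\ge cq^{-2/3}$.
\end{proof}

\section{Two-local quantum control}

It remains to construct certificates. Besides complete graphs, we treat the following graphs.

\begin{definition}
A \emph{spider} in $\Gamma$ consists of a vertex $0$ of degree $D\ge3$ and $D$ disjoint paths, the \emph{legs}. Each leg has nine vertices, avoids $0$ and starts at a neighbour of $0$. We require that no edge joins two different legs, and that no vertex other than $0$ has neighbours on three legs.
\end{definition}

In a square grid of side at least $19$, the four half-axes through a central vertex provide a spider.

\begin{theorem}\label{thm:main}
Suppose that $\Gamma$ is complete with $n\ge22$, or that $\Gamma$ contains a spider. Then the Hamiltonian given by \eqref{eq:complete} or \eqref{eq:leg}, respectively, is non-resonant and has a certificate. Consequently, all the conclusions of Theorem \ref{thm:criterion} hold for it. In particular, there are gates whose unique optimal control does not solve \eqref{eq:qbe}.
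\end{theorem}

\begin{remark}
The curve $V$ in the proof of Theorem \ref{thm:criterion} is a trajectory of the system with one-local drift $-\mu X_0$, which is of the type treated in \cite[Section 4.3]{LWAM}. For that system and the target $e^{-iTH}$, the optimal control is the \emph{constant} $H+\mu X_0$, and the penalty method converges to it at the rates in (iii).
\end{remark}

\subsection{Products of conserved quantities}

In both cases we choose disjoint \emph{blocks} of qubits, indexed by $c$, which avoid $0$ and cover its neighbours. Any remaining qubits other than $0$ are \emph{idle}. We take $B=\sum_cB_c$ and $h=\sum_ch_c$, with $B_c\ne0$ and $h_c$ acting on block $c$. Then $\cB=\bigoplus_c\cB_c$ and $\cL=\sum_c\cL_c$, where the $\cL_c$ act on different tensor factors.

For a Hermitian operator $\psi$ on block $c$ that commutes with $h_c+B_c$, put
\[
K_\psi(t;b',b)=\ip{b'}{\psi\,e^{it\cL_c}b}.
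\]
We say that $\psi$ has \emph{depth} $\alpha$ if, as $t\to0$,
\[
K_\psi(t;I,I)=(it)^\alpha+O(t^{\alpha+1}),
\]
and $K_\psi=O(t^{\alpha-l})$ whenever $l\in\{1,2\}$ of the two arguments $I$ are replaced by elements of $\cB_c$. The identity has depth $0$, and an operator of positive depth is traceless.

Given operators $\psi_{c,\alpha_c}$ of depth $\alpha_c$, with $\psi_{c,0}=I$, let $p_\alpha$ denote the operator with $p_+=\bigotimes_c\psi_{c,\alpha_c}$ and $p_-=0$.

\begin{lemma}\label{lem:product}
Let $\sum_c\alpha_c=2j+1$ and $p=p_\alpha$. Then $\cP I\perp\cB^+$ and $M_l=0$ for $l<2j-1$. For $b=\sum_c\beta_cB_c$,
\[
\ip b{M_{2j-1}b}=\frac{(2j-1)!}4\,\Phi_\alpha(\beta),\qquad
\Phi_\alpha(\beta)=\Bigl|\sum_c\alpha_c\beta_c\Bigr|^2-\sum_c\alpha_c|\beta_c|^2 .
\]
\end{lemma}

\begin{proof}
If each of $b,b'$ is the identity or belongs to some $\cB_c$, then $\ip{b'}{\cP e^{it\cL}b}$ is a product of one function $K_\psi$ for each block. It is therefore $O(t^{2j-1})$, which proves the first two claims. Since $B_c=\frac12\cL_cI$, replacing either argument $I$ of $K_\psi$ by $B_c$ applies $\frac1{2i}\partial_t$. Hence, for $b=\sum_c\beta_cB_c$,
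\[
\ip b{\cP e^{it\cL}b}=\frac{(it)^{2j-1}}4\Bigl(\sum_{c\ne d}\alpha_c\alpha_d\bar\beta_c\beta_d+\sum_c\alpha_c(\alpha_c-1)|\beta_c|^2\Bigr)+O(t^{2j}).\qedhere
\]
\end{proof}

Call $p$ a \emph{detector} for block $c$ if it meets all the requirements of a certificate of order $j$, except that $M_{2j-1}$ is only positive semidefinite, with kernel $\C B_c\oplus\bigoplus_{d\ne c}\cB_d$.

\begin{lemma}\label{lem:assemble}
Suppose that there are at least two blocks and that each has a detector. Suppose also that, for all $c\ne d$, there are a vector $\alpha$ with sum $2j+1$ and a non-zero multiple $e$ of $e_c-e_d$ such that $p_\alpha$ and $p_{\alpha\pm e}$ are defined and satisfy \textup{(C1)} and \textup{(C3)}. Here $e_c$ denotes a coordinate vector. Then $H$ has a certificate of order $j$.
\end{lemma}

\begin{proof}
Apart from positivity, the conditions on a certificate are linear in $p$. We use the following elementary fact twice: if a Hermitian form $A'$ is positive definite on the kernel of a form $A\ge0$, then $A'+NA$ is positive definite for large $N$.

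We have
\[
\Phi_{\alpha+e}(\beta)+\Phi_{\alpha-e}(\beta)-2\Phi_\alpha(\beta)=2|e\cdot\beta|^2 .
\]
The sum of these forms over all $c\ne d$ is positive semidefinite, with kernel spanned by $(1,\dots,1)$. On this vector, $\Phi_\alpha=2j(2j+1)>0$. By Lemma \ref{lem:product}, some real combination of the given products therefore has $M_{2j-1}$ positive definite on the span of the $B_c$. This span is the kernel of $M_{2j-1}$ for the sum of the detectors. Adding a large multiple of that sum gives a certificate.
\end{proof}

\subsection{All-to-all interactions}

\begin{proof}[Proof of Theorem \ref{thm:main} for complete graphs]
Divide the qubits other than $0$ into pairs and one triple if $n$ is even, and into pairs and two triples if $n$ is odd. Since $n\ge22$, there are at least ten blocks. Put
\begin{equation}\label{eq:complete}
B_c=g_c\sum_{a\in c}Z_a,\qquad h_c=7\sum_{\{a,a'\}\subseteq c,\ a\neq a'}(X_aX_{a'}+Y_aY_{a'}),
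\end{equation}
where $g_c=2$ for the second triple, if there is one, and $g_c=1$ otherwise. Then $[h_c,B_c]=0$, so $e^{it\cL}I=e^{2itB}$. The eigenvalues of $B$ are odd integers, and hence $H$ is non-resonant. We construct a certificate of order $j=5$.

\emph{Conditions \textup{(C1)} and \textup{(C3)}.} Suppose that $p$ commutes with $H$ and that each of $p_\pm$ is zero or a tensor product over the blocks with at least nine traceless factors. It suffices to check both conditions on Pauli strings. A neutral string meets at most two blocks, and its evolution under $H$ acts on the same blocks. Three such strings leave a traceless factor of $p$ untouched, which proves (C1). In (C3), the operators $\nu,b,b'$ meet at most four blocks. Each of the remaining traceless factors $\psi$ contributes $\tau(\psi e^{2i(t-s)B_c})$, which is divisible by $t-s$. There are at least five of them, which proves (C3).

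\emph{Products.} For $\alpha\in\{1,2\}$, let $\psi$ be the elementary symmetric polynomial of degree $\alpha$ in the $Z_a$, $a\in c$. It is a polynomial in $B_c$, and
\[
K_\psi(t;I,I)=\binom{|c|}\alpha(i\sin2g_ct)^\alpha(\cos2g_ct)^{|c|-\alpha}.
\]
For $\alpha=2$ we also have $\psi\perp\cB_c$. So a positive multiple $\psi_{c,\alpha}$ of $\psi$ has depth $\alpha$.

Given $c\ne d$, choose a vector $\alpha$ with nine entries equal to $1$, including those at $c$ and $d$, one entry equal to $2$, and the rest zero. Its sum is $11$. Each of $\alpha$ and $\alpha\pm(e_c-e_d)$ has entries in $\{0,1,2\}$, of which at least nine are non-zero. The corresponding products therefore satisfy (C1) and (C3).

\emph{Detectors.} Fix $c$. Let $\phi$ be the product of the $\psi_{d,1}$ over eight other blocks, and take
\[
p_+=p_-=h_c\otimes\phi .
\]
There are nine traceless factors, and $\cP I=0$. If $b\in\cB_d$ with $d\ne c$, then $e^{it\cL}b=e^{2itB_c}\otimes A$ for some $A$, and
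\[
\cP e^{it\cL}b=h_ce^{2itB_c}\otimes[\phi,A].
\]
Both tensor factors are traceless, the first because $h_c$ has zero diagonal in the computational basis. So this operator is orthogonal to $\cB$. By self-adjointness, only the entries $b,b'\in\cB_c$ remain. For these,
\[
\ip{b'}{\cP e^{it\cL}b}=\ip{[h_c,b']}{e^{it\cL_c}b}\,\bigl((it)^8+O(t^9)\bigr).
\]
The first factor vanishes at $t=0$, since $[h_c,b']$ consists of strings of weight two. Hence $M_l=0$ for $l<9$, and $\ip b{M_9b}=9!\,\ip{[h_c,b]}{\cL_cb}$.

Choose a joint eigenbasis of $h_c$ and $B_c$, with eigenvalues $\lambda_k$ and $\omega_k$. The last expression is a positive multiple of
\[
\sum_{k,l}|b_{kl}|^2(\lambda_k-\lambda_l)(\lambda_k-\lambda_l+\omega_k+\omega_l).
\]
The eigenvalues of $h_c/7$ are $0,\pm2$ for a pair and $0,4,-2$ for a triple. Thus $|\lambda_k-\lambda_l|$ is zero or at least $14$, while $|\omega_k+\omega_l|\le12$. The sum is therefore non-negative, and vanishes exactly when $[h_c,b]=0$.

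Write $b=\sum_ab_a$ as a sum of single-qubit terms. The component of $[h_c,b]$ supported on $\{a,a'\}$ is $7[X_aX_{a'}+Y_aY_{a'},b_a+b_{a'}]$. It vanishes exactly when $b_a+b_{a'}$ is a multiple of $Z_a+Z_{a'}$. So the kernel in $\cB_c$ is $\C B_c$, and $p$ is a detector. Lemma \ref{lem:assemble} completes the proof.
\end{proof}

\subsection{Nearest-neighbour interactions}

For a spider, the blocks are the legs. There may be only three, so we need conserved quantities of greater depth. We obtain them from a Jordan--Wigner transformation \cite{LSM}. Number the qubits of leg $c\in\{1,\dots,D\}$ as $1,\dots,9$, starting next to $0$, and put
\[
W_1=Z_1,\quad W_2=X_1X_2,\quad W_3=Z_2Z_3,\quad W_4=X_3X_4,\quad\dots,\quad W_9=Z_8Z_9,
\]
and $R=Z_1Z_2$. We take
\begin{equation}\label{eq:leg}
B_c=g_cW_1,\qquad h_c=g_c(R+W_2+\dots+W_9),\qquad g_c=10^c .
\end{equation}
Here $\cB_c$ is spanned by $X_1,Y_1,Z_1$.

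\begin{lemma}\label{lem:leg}
On each leg, the following hold.
\begin{enumerate}
\item[\textup{(i)}] The frequencies of $e^{it\cL_c}I$ have modulus between $g_c/2$ and $4g_c$.
\item[\textup{(ii)}] There are operators $\psi_{c,\alpha}$ of depth $\alpha$ for $\alpha=5,7,9$.
\item[\textup{(iii)}] $R$ commutes with $h_c+B_c$. The function $K_R(t;b',b)$ vanishes if $b$ or $b'$ is $I$ or $Z_1$. It equals $2ig_ct\ip{b'}b+O(t^2)$ for $b,b'\in\{X_1,Y_1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescaling time, we take $g_c=1$. Consecutive $W_k$ anticommute, all other pairs commute, and $R$ commutes with every $W_k$. Define $\eta_0=X_1$ and $\eta_k=-i\eta_{k-1}W_k$. These are ten mutually anticommuting Hermitian involutions, and $W_k=i\eta_{k-1}\eta_k$.

Let $\mathcal A$ be the algebra they generate. It contains $\cB_c$, since $\eta_1=-Y_1$. The string $R$ anticommutes with every $\eta_k$. The only monomial in the $\eta_k$ with this property is their full product, a multiple of $Z_1\cdots Z_9$. Hence $R\perp\mathcal A$.

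Let $S=\sum_kW_k$, and write $\beta(t)=e^{itS}\beta e^{-itS}$ for $\beta\in\mathcal A$. Since $h_c+B_c=S+R$ and $h_c-B_c=\eta_0S\eta_0+R$,
\begin{equation}\label{eq:JW}
e^{it\cL_c}b=
\begin{cases}
(b\eta_0)(t)\,\eta_0,& b\in\{I,Z_1\},\\
e^{2itR}\,(b\eta_0)(t)\,\eta_0,& b\in\{X_1,Y_1\}.
\end{cases}
\end{equation}
For $b=I,Z_1,X_1,Y_1$, the operator $b\eta_0$ is a multiple of $\eta_0,\eta_1,I,\eta_0\eta_1$, respectively.

On the real span of the $\eta_k$, the evolution is $e^{tA}$, where $A\eta_k=2(\eta_{k+1}-\eta_{k-1})$ and $\eta_{-1}=\eta_{10}=0$. This antisymmetric matrix has eigenvalues $4i\cos(\pi l/11)$, $1\le l\le10$, which proves (i).

By \eqref{eq:JW} and $R\perp\mathcal A$, we have $K_R(t;b',b)=0$ for $b\in\{I,Z_1\}$. By self-adjointness the same holds for $b'\in\{I,Z_1\}$. Otherwise $K_R=i\sin(2t)\ip{b'}{(b\eta_0)(t)\eta_0}$. This proves (iii).

For (ii), the three-term recurrence gives a real polynomial $f$ with $f(A)\eta_0=\eta_\alpha$. It is odd because $\alpha$ is odd, so $f(A)$ is antisymmetric. There is therefore a real combination $\psi$ of the $i\eta_k\eta_l$, $k<l$, such that
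\[
\tau(\psi\,\eta_k\eta_l)=i\ip{\eta_l}{f(A)\eta_k}\qquad\text{for all }k,l .
\]
It commutes with $R$, and it commutes with $S$ because $f(A)$ commutes with $A$. Moreover
\[
K_\psi(t;I,I)=\tau\bigl(\psi\,\eta_0(t)\eta_0\bigr)=-i\ip{\eta_\alpha}{e^{tA}\eta_0}=-i\frac{(2t)^\alpha}{\alpha!}+O(t^{\alpha+1}).
\]
After multiplying $\psi$ by a real constant, the leading term is $(it)^\alpha$. Since $A\eta_0=2\eta_1$, differentiation gives
\begin{equation}\label{eq:twopoint}
\tau\bigl(\psi\,\eta_k(t)\eta_l\bigr)=O(t^{\alpha-k-l}),\qquad k,l\in\{0,1\}.
\end{equation}

By \eqref{eq:JW} and $R\perp\mathcal A$, the function $K_\psi(t;b',b)$ equals $\tau\bigl(\psi\,(b\eta_0)(t)\,(b'\eta_0)^\dagger\bigr)$, possibly multiplied by $\cos2t$. The cases $b,b'\in\{I,Z_1\}$ are covered by \eqref{eq:twopoint}. If exactly one argument is in $\{X_1,Y_1\}$, the trace contains an odd number of factors $\eta_k$ and vanishes. If both are, the traces that occur are $\tau(\psi)=0$, $\tau(\psi\eta_0\eta_1)=0$ and $\tau(\psi\,\eta_0(t)\eta_1(t)\eta_1\eta_0)$. By Wick's formula, the last is a signed sum of products $\tau(\psi\zeta_1\zeta_2)\tau(\zeta_3\zeta_4)$, where the $\zeta_k$ are its four linear factors. Each product is $O(t^{\alpha-2})$ by \eqref{eq:twopoint}.
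\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for spiders]
A frequency of $e^{it\cL}I$ is a sum of one frequency from each leg. Since $4\sum_{c<D}g_c<g_D/2$, Lemma \ref{lem:leg}(i) shows that $H$ is non-resonant.

We apply Lemma \ref{lem:assemble} with $j=10$. Given $c\ne d$, choose a third leg, and use the products with depths $(7,7,7)$, $(9,5,7)$ and $(5,9,7)$ on these three legs. As a detector for leg $c$, take
\[
p_+=R\otimes\psi_{d,9}\otimes\psi_{d',9},\qquad p_-=0,
\]
where $R$ acts on leg $c$ and $d,d'$ are two other legs. By Lemma \ref{lem:leg}(iii), $\cP I\perp\cB^+$ and $M_l=0$ for $l<19$. Also, $M_{19}$ is a positive multiple of the projection onto the span of $X_1$ and $Y_1$ on leg $c$. It remains to check (C1) and (C3) on Pauli strings, for the products and the detectors.

Each of these operators has traceless factors on three legs, and a neutral string meets at most one leg. A trace in (C1) can therefore be non-zero only if it involves three strings meeting three different legs. Each evolved string acts on its own leg, diagonally on qubit $0$, and on at most one idle qubit. By the definition of a spider, the three strings do not share an idle qubit. So one of the evolved strings commutes with both of the others, and the double commutator vanishes.

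In (C3), at least two of the three legs are not met by $\nu$. As $p_-=0$, each of them contributes a factor $K_\psi(t-s;\cdot,\cdot)$. If both factors come from operators $\psi_{c,\alpha}$, their product vanishes to order at least $5+7-2=10$ at $t=s$. Otherwise one factor is $K_R$, which is zero unless $b$ and $b'$ both act on its leg. In that case the product vanishes to order at least $1+9=10$. This proves (C3), and hence the theorem.
\end{proof}

\subsection{Remaining cases}

We have not tried to minimise the number of qubits. Complete graphs with $4\le n\le21$ are not covered. Neither are chains and rings, which have no vertex with three legs.

The gates constructed here are special, and we make no claim about generic targets. Their optimal controls are real-analytic. However, the usual proof of analyticity goes through the brachistochrone equation, and Theorem \ref{thm:main} shows that it cannot cover all minimisers. Whether every optimal two-local control is smooth is left open.

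\end{document}
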